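# Identifying More Hubs than Cascades in Switched Networks: Sharp Thresholds under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information cascades are often collected in order to find the most influential nodes of a hidden network. In the switched structural equation model of Baingana and Giannakis this is done by first identifying the topology, which takes more cascades than the largest in-degree. The present paper determines how far that requirement drops when only the hubs are sought. The setting is noise-free, with known Gaussian inputs and a fixed number $C$ of cascades. A fixed number $H$ of hubs have weighted out-degree of order $D$ in an otherwise well-conditioned network of $N\to\infty$ nodes. The critical out-degree is shown to be $\min\{N,N^{1/2+H/q}\}$ up to a constant factor, where $q$ is a difference of two Jacobian ranks. Above it, all hubs can be found, whatever the in-degree. Below it, if in-degree $2C+H+2$ is allowed, no estimator can reliably name even one hub.

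For hubs of linear out-degree and a large enough in-degree bound, the least number of cascades is $H+3$ when the effects of the hubs may be correlated. It is the least $C\ge4$ with $C(C+1)\ge 6H+4$ when these effects are nearly orthogonal. If in addition the hubs have no incoming edges and their strengths vary randomly over $S$ states, it is $\sqrt{(2+4/S)H}+O(1)$ for fixed $S$ and large $H$. With any fixed number of cascades, $\ell_1$-regularized least squares assigns out-degree zero to every hub with probability tending to one.

## I. Introduction

A news item that spreads over the web leaves a timestamp at each site it reaches, while the links it travelled along stay hidden. Often these links are wanted only as a means of learning which few sites drive all the others. It is then natural to ask whether those sites can be found from less data than the links require.

Baingana and Giannakis [1] describe cascades by a structural equation model (SEM) whose topology switches among $S$ states while the exogenous inputs stay fixed. Extending [2], they show that noise-free data identify the states if in-degrees are at most $K$, edge weights are continuously distributed, and the inputs have Kruskal rank at least $2K+1$. A related condition appears in [3]. This cannot be improved by more than a factor of two: with $C\le K$ cascades, any $C$ nodes with linearly independent data can serve as the parents of any other node.

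The real-data experiment in [1] lies well below this limit. Its input matrix has at most five distinct columns, and its inferred networks average between 25 and 135 neighbors per node. The main conclusion drawn from it is a list of the ten nodes of largest out-degree in each state. Identifiability results for the topology do not say when such a list can be correct.

Hubs have been estimated directly in other models. For susceptible-infected epidemics, Mossel and Sridhar [4] find nodes of degree $N^\alpha$ from a constant number of cascades when $\alpha>3/4$, and rule this out when $\alpha<1/2$. Brandenberger, Mossel and Sridhar [5] reach all $\alpha>1/2$ for hubs that are far apart. For Gaussian graphical models, hub screening is studied in [6] and a spectral method in [7]. None of these results covers the SEM, where the inputs are observed, there may be no noise, and many hubs may share the same followers.

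Several ingredients used here are known. One estimator is MUSIC [8]. That second moments of $C$ measurements can resolve on the order of $C^2$ uncorrelated sources is the basis of covariance-based support recovery [9], [10]. Changes of second moments over time are exploited for SEMs in [11]. The lower bound hides followers in a sparse mixture, as in [4], and uses a cycle expansion of the kind employed for correlated databases [12].

The contributions of the present paper are three-fold. All concern the noise-free SEM with Gaussian inputs, a fixed number of cascades, and a fixed number of comparably strong hubs in a well-conditioned network. First, estimators are given that find every hub once its weighted out-degree exceeds a constant times $N^{1/2+H/q}$, independently of $K$ (Section III). Second, a lower bound that matches up to a constant factor is proved for $K\ge2C+H+2$ (Section IV). This determines the exact number of cascades needed, and the amount by which switching reduces it. A key step shows that unknown sparse edges can imitate Gaussian noise even though every input is known. Finally, the sparsity-promoting estimator of [1] is shown to miss all hubs in this regime (Section V).

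*Notation.* The $j$-th row of $\mathbf Y$ is $\mathbf y_j^\top$, and $\mathbf Y_{\mathcal J}$ collects the rows indexed by $\mathcal J$. The Euclidean and spectral norms are written $\|\cdot\|$. Distances between tuples of matrices use the Frobenius norm $\|\cdot\|_F$. Further, $x_+:=\max\{x,0\}$ and $P:=C(C+1)/2$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the fixed parameters $C,H,S,\kappa$ and the error level $\delta$.

## II. Model and Problem Statement

Consider $C$ cascades on $N$ nodes that obey the noise-free switched SEM of [1],

$$\mathbf Y_t=\mathbf A^{\sigma(t)}\mathbf Y_t+\mathbf B^{\sigma(t)}\mathbf X,\qquad \sigma(t)\in\{1,\dots,S\}. \tag{1}$$

Here $\mathbf Y_t,\mathbf X\in\mathbb R^{N\times C}$, each $\mathbf A^s$ has zero diagonal, and each $\mathbf B^s$ is diagonal. Entry $a_{ij}^s$ is the weight of the edge from $j$ to $i$. The switching sequence is any fixed sequence that visits every state. Since $\mathbf X$ does not change, a record of any length consists of copies of the $S$ matrices $\mathbf Y^s=(\mathbf I-\mathbf A^s)^{-1}\mathbf B^s\mathbf X$.

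Let $\mathcal H$ be a set of $H$ hubs, common to all states. Fix a state and drop its superscript. Let $\mathbf F\in\mathbb R^{N\times H}$ hold the hub columns of $\mathbf A$, and let $\mathbf A_0$ be $\mathbf A$ with those columns set to zero. Then (1) reads

$$\mathbf Y=\mathbf U\mathbf Y_{\mathcal H}+\mathbf V,\qquad \mathbf U:=(\mathbf I-\mathbf A_0)^{-1}\mathbf F,\qquad \mathbf V:=(\mathbf I-\mathbf A_0)^{-1}\mathbf B\mathbf X. \tag{2}$$

Column $h$ of $\mathbf U$ is the effect of hub $h$ on the network, directly and through ordinary nodes.

**Problem statement.** Given $\mathbf X$, $\{\mathbf Y^s\}_{s=1}^S$ and $H$, identify $\mathcal H$.

## III. Hub Identifiability

The parameters $C,H,K,S$ and $\kappa\ge5$ are fixed, while $N$ grows and $1\le D\le N$. Consider the following assumptions.

**as1.** The entries of $\mathbf X$ are i.i.d. $\mathcal N(0,1)$, independent of $\mathcal H$ and of the state matrices.

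**as2.** In every state, each row of $\mathbf A$ has at most $K$ nonzero entries. The matrices $\mathbf B$, $\mathbf I-\mathbf A_0$, $\mathbf I-\mathbf U_{\mathcal H}$ and their inverses have norm at most $\kappa$. Also, $\sum_i\|\mathbf u_i\|^C\le\kappa N$.

**as3.** In every state, $D\,\mathbf I\preceq\mathbf U^\top\mathbf U\preceq\kappa D\,\mathbf I$.

**as4.** In every state, the off-diagonal entries of $\mathbf U^\top\mathbf U$ have magnitude at most $\kappa\sqrt N$.

**as5.** Hubs have no incoming edges. The state matrices are random, and given $\mathcal H$ the $SH$ strengths $w_h^s:=(b_{hh}^s)^2[\mathbf U^{s\top}\mathbf U^s]_{hh}/D$ have a joint density bounded by $\kappa^{SH}$.

Under (as2) and (as3), the weighted out-degree $\sum_i a_{ij}^2$ is of order $D$ for a hub and at most $\kappa^2$ for any other node. Cycles are allowed. Assumption (as4) holds if the hubs affect disjoint sets of nodes. It is also the typical behavior when hub edges have bounded weights with independent random signs, however much the followers overlap, since the off-diagonal entries then have second moment $O(N)$.

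Three models will be compared. *Model I* assumes (as1)–(as3), *Model II* assumes (as1)–(as4), and *Model III* assumes (as1)–(as5). In the first two, the state matrices may be deterministic.

### A. The critical out-degree

By (2), the $C\times C$ matrix $\mathbf Y^\top\mathbf Y$ is close to a multiple of $\mathbf I$ plus $\mathbf Y_{\mathcal H}^\top(\mathbf U^\top\mathbf U)\mathbf Y_{\mathcal H}$. The threshold depends on how many constraints this places on the rows of the hubs.

Let $\mathcal W$ be the space of symmetric $H\times H$ matrices in Model I, and of diagonal ones in Models II and III. Set $R=1$ in Models I and II, and $R=S$ in Model III. For $\mathbf Z\in\mathbb R^{H\times C}$ and $\theta=(\mathbf W^r,\gamma^r)_{r=1}^R\in(\mathcal W\times\mathbb R)^R$, define

$$\Psi(\mathbf Z,\theta):=\big(\gamma^r\mathbf I+\mathbf Z^\top\mathbf W^r\mathbf Z\big)_{r=1}^R. \tag{3}$$

Let $\mathcal L(\mathbf Z)$ be the range of the linear map $\theta\mapsto\Psi(\mathbf Z,\theta)$. Let $d_k$ be the largest rank attained by the Jacobian of $\Psi$ with respect to $\theta$ and $k$ chosen rows of $\mathbf Z$. By symmetry, it does not matter which rows are chosen. Put

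$$q_k:=d_k-d_0,\qquad q:=q_H,\qquad D^*:=N^{1/2+H/q},$$

with $D^*=\infty$ if $q=0$. Let $\mathcal O$ be the set of $(\mathbf Z,\theta)$ at which the rank is largest for every choice of rows. Since minors are polynomials, $\mathcal O$ is open and its complement has measure zero. The next two lemmas are proved in Appendix A.

**Lemma 1.** *In all three models, $q_k\ge kq/H$ for $0\le k\le H$. Moreover:*

- *In Model I, $q=H(C-H)_+$.*
- *In Model II, $q=H(2C-H-1)/2$ if $H<C$, and $q=(P-H-1)_+$ if $H\ge C$.*
- *In Model III, $q\le S(P-H-1)_+$, with equality if $H\ge SC$. If $S\ge2$ and $H<C$, then $q=H(C-1)$.*

**Lemma 2.** *Let $\Omega\subset\mathcal O$ be compact. The following hold with constants that also depend on $\Omega$.*

*(a) Fix all rows of $\mathbf Z$ outside a set $\mathcal I$ of size $k\ge0$. For every tuple $\boldsymbol\Sigma$ and every $\epsilon>0$, the set of $(\mathbf Z_{\mathcal I},\theta)$ with $(\mathbf Z,\theta)\in\Omega$ and $\|\Psi(\mathbf Z,\theta)-\boldsymbol\Sigma\|_F\le\epsilon$ has volume at most $c\epsilon^{d_k}$.*

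*(b) For $\epsilon\le1$, the set $\Psi(\Omega)$ can be partitioned into at most $c\epsilon^{-d_H}$ cells of diameter at most $\epsilon$.*

### B. Hub identification algorithm

**Algorithm 1.**

- *Model I.* Let $\hat{\boldsymbol\Pi}$ project onto the $H$ leading eigenvectors of $\mathbf Y^{1\top}\mathbf Y^1$. Return the $H$ nodes with the smallest scores $\|(\mathbf I-\hat{\boldsymbol\Pi})\mathbf y_j^1\|/\|\mathbf y_j^1\|$.
- *Models II and III.* Form $\mathbf G:=(\mathbf Y^{r\top}\mathbf Y^r)_{r=1}^R$. Set $\tilde{\mathbf Y}:=\mathbf Y^1$ in Model II and $\tilde{\mathbf Y}:=\mathbf X$ in Model III. Return a set $\mathcal J$ of $H$ nodes that minimizes the distance from $\mathbf G$ to $\mathcal L(\tilde{\mathbf Y}_{\mathcal J})$.

The first rule takes $O(N)$ operations. The second solves $\binom NH$ least-squares problems of constant size.

**Proposition 1.** *Consider any of the three models, with $q>0$. For every $\delta>0$ there is a constant $c_1$, independent of $N$ and $K$, such that Algorithm 1 returns $\mathcal H$ with probability at least $1-\delta$ whenever $D\ge c_1D^*$.*

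When $C\le K$, the data are fitted exactly by many networks with other hubs. This does not contradict Proposition 1, because those networks depend on the realization of $\mathbf X$ and the true one does not.

**Proof of Proposition 1:** Condition on $\mathcal H$. It suffices to bound the error probability by a fixed multiple of $\delta$.

*Step 1: the Gram matrix.* Given the state matrices, the columns of $\mathbf V$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ vectors with $\kappa^{-4}\mathbf I\preceq\boldsymbol\Gamma\preceq\kappa^4\mathbf I$. Hence

$$\mathbb E\|\mathbf V^\top\mathbf V-\mathrm{tr}(\boldsymbol\Gamma)\mathbf I\|_F^2=C(C+1)\|\boldsymbol\Gamma\|_F^2\le cN,\qquad \mathbb E\|\mathbf U^\top\mathbf V\|_F^2=C\,\mathrm{tr}(\mathbf U^\top\boldsymbol\Gamma\mathbf U)\le cN.$$

Also, $\mathbf Y_{\mathcal H}=(\mathbf I-\mathbf U_{\mathcal H})^{-1}\mathbf V_{\mathcal H}$ has bounded second moment. Expand $\mathbf Y^\top\mathbf Y$ using (2) and apply Markov's inequality. With probability at least $1-\delta$, every state satisfies $\|\mathbf Y_{\mathcal H}\|\le\rho$ for a constant $\rho$, and

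$$\big\|\mathbf Y^\top\mathbf Y-\mathrm{tr}(\boldsymbol\Gamma)\mathbf I-\mathbf Y_{\mathcal H}^\top\mathbf U^\top\mathbf U\mathbf Y_{\mathcal H}\big\|_F\le c\sqrt N. \tag{4}$$

Under (as4), this remains true with $\mathbf U^\top\mathbf U$ replaced by its diagonal part.

*Step 2: a density bound.* Let $\mathcal J'$ be a set of at most $H$ non-hubs. The rows of $\mathbf V$ indexed by $\mathcal H\cup\mathcal J'$ have joint density at most $c\exp(-\sum_j\|\mathbf v_j\|^2/2\kappa^4)$. The substitution

$$\mathbf V_{\mathcal H}=(\mathbf I-\mathbf U_{\mathcal H})\mathbf Y_{\mathcal H},\qquad \mathbf v_j=\mathbf y_j-\mathbf Y_{\mathcal H}^\top\mathbf u_j\quad(j\in\mathcal J')$$

has Jacobian at most $\kappa^{HC}$. Thus, for any constant $\rho$, the density of $(\mathbf Y_{\mathcal H},\mathbf Y_{\mathcal J'})$ on $\{\|\mathbf Y_{\mathcal H}\|\le\rho\}$ is at most

$$c\prod_{j\in\mathcal J'}g_j(\mathbf y_j),\qquad g_j(\mathbf y):=\exp\!\big(-(\|\mathbf y\|-\rho\|\mathbf u_j\|)_+^2/2\kappa^4\big). \tag{5}$$

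Since $\int g_j\le c(1+\|\mathbf u_j\|^C)$, (as2) gives $\sum_j\int g_j\le cN$.

*Step 3: Model I.* Here $H<C$. By (5) with $\mathcal J'=\emptyset$, the smallest singular value of $\mathbf Y_{\mathcal H}$ exceeds a positive constant outside a further event of probability $\delta$. The matrix subtracted from $\mathbf Y^\top\mathbf Y$ in (4) then has a gap of at least $cD$ after its $H$-th eigenvalue. Its leading eigenspace is the row space of $\mathbf Y_{\mathcal H}$, with projector $\boldsymbol\Pi$.

By the Davis–Kahan theorem [13], a symmetric perturbation moves this projector by at most twice its Frobenius norm divided by the gap. So $\|\hat{\boldsymbol\Pi}-\boldsymbol\Pi\|\le\epsilon:=c\sqrt N/D$, and every hub has score at most $\epsilon$.

A non-hub with score at most $\epsilon$ lies in the cone $\|(\mathbf I-\boldsymbol\Pi)\mathbf y\|\le2\epsilon\|\mathbf y\|$, which contains a fraction at most $c\epsilon^{C-H}$ of all directions. Since $g_j$ is radial, the probability that some non-hub lies there is at most $cN\epsilon^{C-H}=cN\epsilon^{q/H}$. This is below $\delta$ when $c_1$ is large.

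*Step 4: Models II and III.* Define a random pair $(\mathbf Z,\theta)$ as follows. In both models, the $\gamma^r$ are auxiliary independent variables, uniform on $[0,1]$.

- In Model III, set $\mathbf Z:=\mathbf X_{\mathcal H}$ and $\mathbf W^s:=\mathrm{diag}(w_h^s)_{h\in\mathcal H}$. Note that $\mathbf y_h^s=b_{hh}^s\mathbf x_h$ by (as5).
- In Model II, let $\mathbf W_0$ be the diagonal part of $\mathbf U^\top\mathbf U/D$. Let $\mathbf W$ be an auxiliary diagonal matrix with independent entries uniform on $[1,2]$, and set $\mathbf Z:=(\mathbf W_0\mathbf W^{-1})^{1/2}\mathbf Y_{\mathcal H}$. Then $\mathbf Z^\top\mathbf W\mathbf Z=\mathbf Y_{\mathcal H}^\top\mathbf W_0\mathbf Y_{\mathcal H}$.

In both cases $(\mathbf Z,\theta)$ has bounded density and bounded second moment. Hence there is a compact $\Omega\subset\mathcal O$, depending only on the fixed parameters and $\delta$, that contains $(\mathbf Z,\theta)$ with probability at least $1-\delta$. On that event, the joint density of $(\mathbf Z,\theta,\tilde{\mathbf Y}_{\mathcal J'})$ obeys a bound of the form (5). In Model III one simply takes $g_j$ to be the standard Gaussian density.

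Every space $\mathcal L(\cdot)$ contains all tuples of multiples of $\mathbf I$, and is unchanged when the rows of its argument are rescaled. By (4), $\mathbf G/D$ lies within $\epsilon:=c\sqrt N/D$ of $\Psi(\mathbf Z,\theta)$ plus such a tuple. The true set therefore attains distance at most $D\epsilon$, and an error requires a set $\mathcal J\ne\mathcal H$ with

$$\mathrm{dist}\big(\Psi(\mathbf Z,\theta),\mathcal L(\tilde{\mathbf Y}_{\mathcal J})\big)\le2\epsilon. \tag{6}$$

Let $\mathcal J'=\mathcal J\setminus\mathcal H$ have size $k\ge1$. Fix $\tilde{\mathbf Y}_{\mathcal J'}$ and the rows of $\mathbf Z$ indexed by $\mathcal H\cap\mathcal J$. This fixes the linear space in (6), whose dimension is at most $d_0$. The points of the bounded set $\Psi(\Omega)$ within $2\epsilon$ of that space are covered by $c\epsilon^{-d_0}$ balls of radius $3\epsilon$. By Lemma 2(a), the remaining variables $(\mathbf Z_{\mathcal H\setminus\mathcal J},\theta)$ must lie in a set of volume at most $c\epsilon^{q_k}$.

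Integrate the density bound and sum over $\mathcal J$. For $\epsilon\le1$, Lemma 1 bounds the probability that $(\mathbf Z,\theta)\in\Omega$ and (6) holds for some $\mathcal J\neq\mathcal H$ by

$$c\sum_{k=1}^HN^k\epsilon^{q_k}\le c\sum_{k=1}^H\big(N\epsilon^{q/H}\big)^k.$$

Since $N\epsilon^{q/H}=(cD^*/D)^{q/H}$, this is below $\delta$ when $c_1$ is large. $\blacksquare$

**Remark 1.** In Models I and II, Algorithm 1 uses one interval and ignores $\mathbf X$. Proposition 1 therefore survives there when i.i.d. Gaussian noise of bounded variance is added to the right side of (1). Such noise can be absorbed into $\mathbf B\mathbf X$ by increasing $\kappa$.

## IV. A Matching Lower Bound

Algorithm 1 compares individual rows with a few second moments. One might hope to do better with higher moments, or with the exact equations (1). The next result shows that the gain is at most a constant factor in $D$.

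**Proposition 2.** *Consider any of the three models, with $K\ge2C+H+2$. For every $\delta>0$ there is $c_0>0$ such that the following holds for all large $N$. If*

$$1\le D\le c_0\min\{N,D^*\},$$

*then there is a random switched network obeying the model for which every estimator $\hat\jmath(\mathbf X,\mathbf Y^1,\dots,\mathbf Y^S)$ of a single node satisfies $\Pr(\hat\jmath\in\mathcal H)\le\delta$.*

The proof is given in Appendix B. The hard networks are acyclic, have $\mathbf B^s=\mathbf I$, and give every non-hub at most one outgoing edge. Each hub has on the order of $D$ followers, with Gaussian weights of constant variance. So the bound applies to ordinary out-degrees as well.

Fix $\alpha\in(1/2,1]$. Say that $C$ cascades *suffice* if, for every fixed $\zeta\in(0,1]$ and $D=\zeta N^\alpha$, some estimator returns $\mathcal H$ with probability tending to one, uniformly over the model.

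**Corollary 1.** *Let $C^*$ be the least $C$ with $(\alpha-1/2)q>H$. Then $C^*$ cascades suffice. If $K\ge2C^*+H$, fewer do not. For $\alpha=1$:*

- *In Model I, $C^*=H+3$.*
- *In Model II, $C^*$ is the least $C\ge4$ with $C(C+1)\ge6H+4$.*
- *In Model III, $C^*$ is the least $C$ with $C(C+1)>(2+4/S)H+2$, provided that this $C$ satisfies $SC\le H$. For fixed $S$, the proviso holds for all large $H$.*

**Proof:** At $C=C^*$ one has $D/D^*\to\infty$, so Proposition 1 applies. For $C<C^*$ one has $N^\alpha\le\min\{N,D^*\}$, so Proposition 2 applies with $\zeta\le c_0$.

For $\alpha=1$ the condition is $q>2H$, and the formulas follow from Lemma 1. In Model II with $H\ge C$, it reads $P\ge3H+2$, which forces $C\ge4$. With $H<C$, it reads $2C\ge H+6$. This fails for $C\le3$, means $H\le2$ for $C=4$, and always holds for $C\ge5$, in agreement with the stated rule. $\blacksquare$

For example, one hundred hubs of linear out-degree need 103 cascades in Model I, 25 in Model II, and 18 in Model III with three states.

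**Remark 2.** In Models I and II the threshold does not depend on $S$, although the hard networks redraw all their edges in every state. The gain in Model III comes from changes in the relative strengths of the hubs. Even there, $q=0$ for every $S$ unless $C(C+1)\ge2H+4$.

**Remark 3.** In (1), equal columns of $\mathbf X$ give equal columns of $\mathbf Y_t$. The experiment in [1] thus corresponds to $(C,H,S)=(5,10,3)$. Lemma 1 gives $q\le12<2H$ in all three models, so these parameters fall on the impossible side even for linear out-degrees. This is an asymptotic worst-case statement about the noise-free model. It does not show that the reported ranking is wrong.

## V. The Sparsity-Promoting Estimator

When the switching sequence is known, the estimator of [1] reduces in each state to

$$\min_{\mathbf A,\mathbf B}\ \tfrac12\|\mathbf Y-\mathbf A\mathbf Y-\mathbf B\mathbf X\|_F^2+\lambda\sum_{i,j}|a_{ij}|, \tag{7}$$

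over $\mathbf A$ with zero diagonal and diagonal $\mathbf B$. This criterion favors parents whose rows of $\mathbf Y$ are long, and the rows of the hubs are of ordinary length.

**Proposition 3.** *Assume (as1)–(as3), with $C$ fixed. With probability tending to one as $N\to\infty$, every minimizer of (7), for every $\lambda>0$, gives every hub out-degree zero.*

**Proof:** Fix $\delta>0$. Since $\boldsymbol\Gamma\succeq\kappa^{-4}\mathbf I$, one can write $\mathbf V=\kappa^{-2}\boldsymbol\Xi+\mathbf V'$, where $\boldsymbol\Xi$ is a standard Gaussian matrix independent of $\mathbf V'$. With probability at least $1-\delta$, both $\|\mathbf Y_{\mathcal H}\|\le c$ and $\|\mathbf V'\|_F^2\le cN$. Together with (as2), this gives at least $N/3$ non-hubs with $\|\mathbf u_j\|\le c$ and $\|\mathbf v_j'\|\le c$. For these nodes $\|\mathbf y_j-\mathbf v_j\|\le c$.

Given $\mathbf V'$, their rows $\mathbf v_j$ are independent, and each falls in any fixed unit ball with probability bounded away from zero. Fix a large constant $\Lambda$, and let $\mathbf e_1,\dots,\mathbf e_C$ be the standard basis. With conditional probability tending to one, the unit ball around each $\Lambda\mathbf e_l$ contains two of these rows.

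Then every node $i$ has a set $\mathcal J\not\ni i$ of $C$ non-hubs with $\|\mathbf Y_{\mathcal J}-\Lambda\mathbf I\|\le c$, where $c$ does not depend on $\Lambda$. For large $\Lambda$, every hub therefore satisfies $\mathbf y_h=\mathbf Y_{\mathcal J}^\top\boldsymbol\beta$ with $\|\boldsymbol\beta\|_1<1$. If a minimizer had $a_{ih}\ne0$, setting it to zero and adding $a_{ih}\boldsymbol\beta$ to the entries of row $i$ on $\mathcal J$ would preserve the residual and lower the penalty. This is a contradiction, and $\delta$ was arbitrary. $\blacksquare$

## VI. Conclusion

For the noise-free switched SEM with Gaussian inputs, the out-degree at which hubs become identifiable from a fixed number of cascades was determined up to a constant factor, when in-degree $2C+H+2$ is allowed. The number of cascades needed does not grow with the in-degree. It is linear in $H$ when the effects of the hubs may be correlated, and of order $\sqrt H$ when they are nearly orthogonal.

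Several questions remain open. The lower bound does not cover smaller in-degrees, designed inputs, or fresh noise over many intervals. The assumptions exclude a continuum of out-degree scales, as in power-law networks. In Model III with $C\le H<SC$, the integer $q$ is characterized by ranks but was not evaluated in closed form. Finally, it is not known whether the thresholds of Models II and III can be reached in time polynomial in both $N$ and $H$.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** At a point of $\mathcal O$, let $\mathcal T_h$ be the range of the derivative of $\Psi$ with respect to row $h$. Then $d_{|\mathcal I|}=\dim(\mathcal L(\mathbf Z)+\sum_{h\in\mathcal I}\mathcal T_h)$. The dimension gained by adding a subspace can only decrease as the space it is added to grows. Hence $q_k$ is concave in $k$, and $q_0=0$ gives $q_k\ge kq/H$.

Let $R=1$, let $\mathbf W$ be invertible, and let $\mathbf Z$ have full rank, with row space $\mathcal V$. The derivative in $\mathbf Z$ is $\dot{\mathbf Z}\mapsto\dot{\mathbf Z}^\top\mathbf W\mathbf Z+\mathbf Z^\top\mathbf W\dot{\mathbf Z}$. Its range consists of the symmetric matrices whose $\mathcal V^\perp\times\mathcal V^\perp$ block vanishes. Varying $\theta$ adds only $\mathbf I$. So in Models I and II,

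$$d_H=P\quad\text{if }H\ge C,\qquad d_H=HC-\tbinom H2+1\quad\text{if }H<C.$$

In Model I, $d_0=P$ if $H\ge C$, and $d_0=\binom{H+1}2+1$ otherwise. The matrices $\mathbf z\mathbf z^\top$ span all symmetric matrices, so in Models II and III one has $d_0=R\min\{P,H+1\}$. Subtraction gives $q$ in Models I and II.

In Model III, $d_H\le SP$ gives the inequality. If $H\ge SC$, take $S$ disjoint groups of $C$ rows, each forming a basis, and let $\mathbf W^s$ be the indicator of group $s$. The derivative in $\mathbf Z$ is then onto, so $d_H=SP$.

Finally, let $S\ge2$ and $H<C$. Moving a row along itself stays within $\mathcal L(\mathbf Z)$, so $q\le H(C-1)$. Take $\mathbf Z=[\mathbf I\ \ \mathbf 0]$, and choose the vectors $([\mathbf W^s]_{hh})_{s=1}^S$ nonzero and pairwise nonparallel. Then $\mathcal L(\mathbf Z)$ consists of diagonal tuples and has dimension $d_0$. The $H(C-1)$ derivatives with respect to $z_{hl}$, $l\ne h$, are off-diagonal and linearly independent. Equality follows. $\blacksquare$

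**Proof of Lemma 2:** At each point of $\Omega$, the Jacobian with respect to $(\mathbf Z_{\mathcal I},\theta)$ has a nonsingular $d_k\times d_k$ submatrix. Replace those $d_k$ variables by the corresponding components of $\Psi$, and keep all other coordinates of $(\mathbf Z,\theta)$. By the inverse function theorem, this is a change of coordinates on a bounded neighborhood, with Jacobian determinant bounded away from zero. In the new coordinates, the set in (a) lies in a box with $d_k$ sides of length $2\epsilon$ and all other sides bounded. Finitely many such neighborhoods cover $\Omega$, which proves (a).

On $\mathcal O$, the map $\Psi$ has constant rank $d_H$. By the constant rank theorem and compactness, $\Psi(\Omega)$ lies in finitely many Lipschitz images of $[0,1]^{d_H}$. This proves (b). $\blacksquare$

## Appendix B: Proof of Proposition 2

The following lemma shows that edges from unknown parents can imitate noise, even when the data of all possible parents are observed.

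**Lemma 3.** *Let $\mathbf X_0$ be a standard Gaussian matrix with $C$ columns and $L$ blocks of $2C+2$ rows. Let $m\le L/2$, and let $\pi:\{1,\dots,m\}\to\{1,\dots,L\}$ be a uniformly random injection. Let row $i$ of $\mathbf M$ be a uniformly random unit vector $\mathbf a_i\in\mathbb R^{2C+2}$ placed on block $\pi(i)$. Let $\boldsymbol\Xi$ be an $m\times C$ standard Gaussian matrix. If $\mathbf X_0$, $\pi$, the $\mathbf a_i$ and $\boldsymbol\Xi$ are independent, then the total variation distance between $(\mathbf X_0,\mathbf M\mathbf X_0)$ and $(\mathbf X_0,\boldsymbol\Xi)$ is at most $c\sqrt{m/L}$, where $c$ depends only on $C$.*

**Proof:** For $0<\omega<1$, consider $(\mathbf X_0,\ \omega\mathbf M\mathbf X_0+\sqrt{1-\omega^2}\,\boldsymbol\Xi)$. Since $\mathbf M\mathbf M^\top=\mathbf I$, given $\mathbf M$ its stacked columns are independent $\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Delta_{\mathbf M})$ vectors, where

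$$\boldsymbol\Delta_{\mathbf M}:=\omega\begin{pmatrix}\mathbf 0&\mathbf M^\top\\ \mathbf M&\mathbf 0\end{pmatrix},\qquad\|\boldsymbol\Delta_{\mathbf M}\|<1.$$

Let $\ell_{\mathbf M}$ be the likelihood ratio of this law with respect to the standard Gaussian law, and let $\mathbf M'$ be an independent copy of $\mathbf M$. Integration against the standard Gaussian law gives

$$\mathbb E[\ell_{\mathbf M}\ell_{\mathbf M'}\mid\mathbf M,\mathbf M']=\det(\mathbf I-\boldsymbol\Delta_{\mathbf M}\boldsymbol\Delta_{\mathbf M'})^{-C/2}=\det(\mathbf I-\omega^2\mathbf M\mathbf M'^\top)^{-C}.$$

Entry $(i,i')$ of $\mathbf M\mathbf M'^\top$ equals $\mathbf a_i^\top\mathbf a'_{i'}$ if $\pi(i)=\pi'(i')$, and vanishes otherwise. The arcs $i\to i'$ with $\pi(i)=\pi'(i')$ form disjoint paths and cycles. The last determinant is a product over the cycles. A cycle with entries $\vartheta_1,\dots,\vartheta_l$ contributes the factor $1-\omega^{2l}\vartheta_1\cdots\vartheta_l\ge1-|\vartheta_1|$.

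Given the injections, entries on different cycles are independent. Each has density proportional to $(1-\vartheta^2)^{C-1/2}$ on $[-1,1]$, so $\beta:=\mathbb E(1-|\vartheta|)^{-C}$ is finite. Now fix $\pi'$ and reveal $\pi(1),\dots,\pi(m)$ in turn. At each step, at most one of at least $L/2$ available values closes a cycle. The chi-square divergence of the mixture over $\mathbf M$ from the standard Gaussian law therefore satisfies

$$1+\chi^2\le\mathbb E\,\beta^{\#\text{cycles}}\le(1+2\beta/L)^m\le1+cm/L.$$

The total variation distance is at most $\sqrt{\chi^2}$, uniformly in $\omega$. It is lower semicontinuous under weak convergence, so letting $\omega\to1$ completes the proof. $\blacksquare$

**Proof of Proposition 2:** Let $\delta\le1/2$. It suffices to bound the success probability by $8\delta$. Small constants $\eta$ and $\tau$ are chosen first, then a compact set $\Omega$, then a large constant $\Lambda$, and finally $c_0$.

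*Step 1: the ensemble.* Reserve three disjoint groups of nodes: $\lfloor N/3\rfloor$ *candidates*, $L=\lfloor N/(6C+6)\rfloor$ *blocks* of $2C+2$ nodes, and $n=\lfloor\eta N\rfloor$ *readers*. Only readers have incoming edges, and $\mathbf B^s=\mathbf I$.

Draw the hubs as a uniformly random ordered list of $H$ distinct candidates, and put $\mathbf Z:=\mathbf X_{\mathcal H}$. Draw $\theta$ uniformly from the subset of $(\mathcal W\times\mathbb R)^R$ on which

$$\tau\mathbf I\prec\mathbf W^r\prec2\tau\mathbf I,\qquad 1/16<\gamma^r<1/8.$$

When $R=1$, all states use the same pair $(\mathbf W^s,\gamma^s)=(\mathbf W^1,\gamma^1)$.

Assign to the $m=Sn$ reader–state pairs $(i,s)$ distinct blocks and unit vectors $\mathbf a_{is}$, as in Lemma 3. Independently, make each pair a *follower* with probability $p:=2D/(\tau n)$. For small $c_0$, $p\le1/2$. In state $s$, reader $i$ receives weights $\mathbf f_{is}$ from the hubs and weights $\nu_{is}\mathbf a_{is}$ from its block, where:

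- a follower has an independent $\mathbf f_{is}\sim\mathcal N(\mathbf 0,\mathbf W^s)$ and $\nu_{is}^2=\gamma^s$;
- any other pair has $\mathbf f_{is}=\mathbf 0$ and $\nu_{is}^2=1/4$.

*Step 2: the assumptions hold.* In-degrees are at most $2C+H+2$. The rows of $\mathbf A_0$ have disjoint supports, so $\|\mathbf A_0\|\le1/2$. Readers have no outgoing edges, so $\mathbf U=\mathbf F$ and $\mathbf U_{\mathcal H}=\mathbf 0$.

Given $\theta$, the matrix $\mathbf F^\top\mathbf F$ has mean $np\mathbf W^s$, with eigenvalues in $(2D,4D)$. Each entry has variance at most $12np\tau^2=24\tau D$. Also, $\mathbb E\sum_i\|\mathbf f_{is}\|^C\le cD\le cc_0N$. For small $\tau$ and $c_0$, the event $\mathcal E$ that every state satisfies

$$\|\mathbf F^\top\mathbf F-np\mathbf W^s\|_F\le\sqrt D,\qquad\sum_i\|\mathbf f_{is}\|^C\le N$$

has probability at least $1-\delta$. It is independent of $\mathbf X$ and $\mathcal H$. Since $1\le D\le N$ and $\kappa\ge5$, it implies (as2) and (as3), and also (as4) when the $\mathbf W^s$ are diagonal.

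In Model III, $w_h^s=[\mathbf W^s]_{hh}\chi_{hs}/D$, where $\chi_{hs}:=\sum_i[\mathbf f_{is}]_h^2/[\mathbf W^s]_{hh}$. The variables $\chi_{hs}$ are jointly independent of $\theta$. Given them, the strengths are independent and uniform on intervals of length $\tau\chi_{hs}/D$. On $\mathcal E$ one has $w_h^s\ge1$, which forces these lengths to be at least $1/2$. Conditionally on $\mathcal E$, the joint density is thus at most $2^{SH+1}\le\kappa^{SH}$, and (as5) holds.

The required random network is the ensemble conditioned on $\mathcal E$. It remains to bound the success probability by $4\delta$ without this conditioning.

*Step 3: replacing the blocks by noise.* Every node other than a reader has $\mathbf y_j^s=\mathbf x_j$. So the data are equivalent to $\mathbf X$ and the vectors

$$\mathbf y_i^s-\mathbf x_i=\mathbf Z^\top\mathbf f_{is}+\nu_{is}\boldsymbol\xi_{is}.$$

Here the $\boldsymbol\xi_{is}$ are the rows of $\mathbf M\mathbf X_0$, and $\mathbf X_0$ collects the inputs of the blocks. The pair $(\mathbf X_0,\mathbf M)$ is independent of all other ingredients. By Lemma 3, for small $\eta$ the $\boldsymbol\xi_{is}$ may be replaced by independent standard Gaussian vectors at a cost of $\delta$ in probability.

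Given $(\mathbf X,\mathcal H,\theta)$, the observed vectors are then independent. Those of state $s$ have law

$$\mathsf P_{\boldsymbol\Sigma^s}:=(1-p)\,\mathcal N(\mathbf 0,\mathbf I/4)+p\,\mathcal N(\mathbf 0,\boldsymbol\Sigma^s),\qquad\boldsymbol\Sigma^s:=\gamma^s\mathbf I+\mathbf Z^\top\mathbf W^s\mathbf Z.$$

This law depends on the hubs only through $\Psi(\mathbf Z,\theta)$.

*Step 4: rounding.* For small $\tau$, there is a compact $\Omega\subset\mathcal O$ on which $\|\mathbf Z\|^2\le1/(16\tau)$ and $\theta$ lies in the range above, such that the event $\mathcal G:=\{(\mathbf Z,\theta)\in\Omega\}$ has probability at least $1-\delta$. On $\mathcal G$, one has $\mathbf I/16\preceq\boldsymbol\Sigma^s\preceq\mathbf I/4$.

On this convex set of covariances, the Gaussian density satisfies $\|\nabla_{\boldsymbol\Sigma}\phi_{\boldsymbol\Sigma}(\mathbf y)\|_F\le c(1+\|\mathbf y\|^2)\phi_{\mathbf I/4}(\mathbf y)$. Therefore

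$$\chi^2(\mathsf P_{\boldsymbol\Sigma}\,\|\,\mathsf P_{\boldsymbol\Sigma'})\le\frac{p^2}{1-p}\int\frac{(\phi_{\boldsymbol\Sigma}-\phi_{\boldsymbol\Sigma'})^2}{\phi_{\mathbf I/4}}\le cp^2\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2.$$

Partition $\Psi(\Omega)$ into cells $Q$ of diameter at most $\epsilon\le1$, as in Lemma 2(b). On $\mathcal G$, generate the observations from a fixed representative of the cell that contains $\Psi(\mathbf Z,\theta)$. The Kullback–Leibler divergence is at most $\chi^2$ and adds over the $Sn$ observations. By Pinsker's inequality, this replacement changes probabilities by at most

$$c\sqrt n\,p\,\epsilon\le cD\epsilon/\sqrt N. \tag{8}$$

On $\mathcal G$, the estimator is now a randomized function of $\mathbf X$ and $Q$.

*Step 5: the cell does not reveal a hub.* Define

$$\mu(j,Q):=\Pr\big(j\in\mathcal H,\ \mathcal G,\ \Psi(\mathbf Z,\theta)\in Q\mid\mathbf X\big).$$

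By the Cauchy–Schwarz inequality, the probability of $\mathcal G\cap\{\hat\jmath\in\mathcal H\}$ is at most

$$\mathbb E\sum_Q\max_j\mu(j,Q)\le\Big(c\epsilon^{-d_H}\,\mathbb E\sum_{Q,j}\mu(j,Q)^2\Big)^{1/2}. \tag{9}$$

Let $(\mathcal H',\theta')$ be an independent copy of $(\mathcal H,\theta)$, and put $\mathbf Z':=\mathbf X_{\mathcal H'}$ with the same $\mathbf X$. The expectation on the right of (9) is the mean of $|\mathcal H\cap\mathcal H'|$ restricted to the event that both $(\mathbf Z,\theta)$ and $(\mathbf Z',\theta')$ lie in $\Omega$ and map to the same cell.

The two lists share exactly $l$ nodes with probability at most $cN^{-l}$. Given both lists and $(\mathbf Z,\theta)$, the other $H-l$ rows of $\mathbf Z'$ and $\theta'$ have a bounded joint density. By Lemma 2(a), the event then has probability at most $c\epsilon^{d_{H-l}}$. Lemma 1 gives $d_H-d_{H-l}=q-q_{H-l}\le lq/H$. The square of the right side of (9) is thus at most

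$$c\sum_{l=1}^HN^{-l}\epsilon^{-(d_H-d_{H-l})}\le c\sum_{l=1}^H\big(N\epsilon^{q/H}\big)^{-l}. \tag{10}$$

If $q>0$, take $\epsilon=(\Lambda/N)^{H/q}$, with $\Lambda$ so large that (10) is at most $\delta^2$. Then (8) is at most $c\Lambda^{H/q}D/D^*$, which is below $\delta$ for small $c_0$. If $q=0$, take $\epsilon=1/N$, and both (8) and (10) tend to zero.

The replacement by noise, the complement of $\mathcal G$, the rounding, and (9) each contribute at most $\delta$. The success probability is therefore at most $4\delta$, and at most $8\delta$ after conditioning on $\mathcal E$. $\blacksquare$

## References

[1] B. Baingana and G. B. Giannakis, "Tracking switched dynamic network topologies from information cascades," arXiv:1606.08882, 2016.

[2] J. A. Bazerque, B. Baingana, and G. B. Giannakis, "Identifiability of sparse structural equation models for directed and cyclic networks," in *Proc. IEEE GlobalSIP*, 2013.

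[3] D. Hayden, Y. H. Chang, J. Goncalves, and C. Tomlin, "Compressed sensing for network reconstruction," arXiv:1411.4095, 2014.

[4] E. Mossel and A. Sridhar, "Finding super-spreaders in network cascades," arXiv:2403.03205, 2024.

[5] A. Brandenberger, E. Mossel, and A. Sridhar, "Detecting abrupt changes in point processes: Fundamental limits and applications," arXiv:2501.08392, 2025.

[6] A. Hero and B. Rajaratnam, "Hub discovery in partial correlation graphical models," arXiv:1109.6846, 2011.

[7] J. Á. Sánchez Gómez, W. Mo, J. Zhao, and Y. Liu, "Hub detection in Gaussian graphical models," arXiv:2505.23707, 2025.

[8] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[9] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

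[10] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[11] Y. Shen, B. Baingana, and G. B. Giannakis, "Tensor decompositions for identifying directed graph topologies and tracking dynamic networks," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[12] D. Elimelech and W. Huleihel, "Phase transitions in the detection of correlated databases," in *Proc. ICML*, 2023.

[13] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.
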